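# The Cost of a Minus Sign: A Near-Tight Dimension Law For Dot-Product Embeddings of Heterophilous Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Node embeddings are commonly scored in one of two ways. Signed bilinear forms, such as DistMult, have negative coordinates that express heterophily. The plain dot product has none, and is known to represent heterophilous graphs poorly when exactness is required. We ask how many dimensions it takes to replace the negative coordinates when a fraction $\varepsilon$ of the comparisons between edges and non-edges may be wrong. For graphs with an exact signed embedding of dimension $r$, the answer is $r/\varepsilon$, up to a factor polylogarithmic in $1/\varepsilon$ and regardless of the number of nodes. The upper bound is a node-level randomized construction. The lower bound holds on graphs of polynomial size, assumes nothing about norms or margins, and extends to Euclidean and hyperbolic embeddings.

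## 1 Introduction

Scalable methods for node classification often summarize the graph by pre-trained positional embeddings. GLINKX (Papachristou et al., 2022) does so for both *homophilous* and *heterophilous* graphs. It treats the graph as a knowledge graph with one relation and trains DistMult (Yang et al., 2015), which scores a pair of nodes by $\sum_i\rho_ip_{u,i}p_{v,i}$. Its Appendix A.4 sets $\rho=\mathbf 1$, on the grounds that the embeddings can absorb the constants $\rho_i$.

The embeddings can absorb $|\rho_i|$, but not the sign of $\rho_i$. On heterophilous graphs the signs matter. One negative coordinate represents $K_{n,n}$, whereas its dot product dimension is $n$ (Fiduccia et al., 1998). Obstructions of this kind have led several authors to recommend signed scores (Okuno & Shimodaira, 2018; Peysakhovich et al., 2021; Chanpuriya et al., 2021; Davison & Austern, 2023).

However, the embedding stage of GLINKX does not need an exact representation. It only tries to rank a random edge above a random non-edge. The relevant question is therefore quantitative: *how much dimension does the choice $\rho=\mathbf 1$ cost at a given ranking error?*

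**Goal & Contribution:** We show that the cost is a multiplicative factor of $1/\varepsilon$, up to logarithms.

1. Every negative coordinate can be replaced by at most $2/\varepsilon$ positive ones, at an additional ranking error of $\varepsilon$. As a way of reproducing scores, our construction is exactly optimal (Thm. 1).
2. Our main result is that any other embedding of dimension $d$ can be forced to have ranking error $\widetilde\Omega(r/d)$, even if it is allowed some negative coordinates (Thm. 2).
3. Hence the worst-case dimension lies between $\Omega\big(r/(\varepsilon\log^5(1/\varepsilon))\big)$ and $2r/\varepsilon$, for every $r$ and all small $\varepsilon$ (Thm. 3).

## 2 Preliminaries

### 2.1 Notation

Graphs are simple and undirected, with at least one edge and one non-edge. The letters $c,C$ denote positive absolute constants. We write $\{y\}$ for the fractional part of $y$, and $\mathrm{clip}_\Theta(y)$ for the point of $[-\Theta,\Theta]$ nearest to $y$.

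### 2.2 Embeddings & Ranking Error

An *embedding* of dimension $d$ consists of node vectors $p_u\in\mathbb R^d$ and a relation vector $\rho\in\mathbb R^d$. Its score is
$$f(u,v)=\sum_{i=1}^d\rho_i\,p_{u,i}\,p_{v,i}.$$
Coordinate $i$ is *negative* if $\rho_i<0$. The embedding is *positive* if $\rho=\mathbf 1$.

Let $f_+$ be the score of a uniformly random edge, and $f_-$ the score of an independent uniformly random non-edge. The *ranking error* is
$$\mathrm{err}=\Pr(f_+\le f_-).$$
With the usual convention for ties, $1-\mathrm{AUC}$ lies between $\mathrm{err}/2$ and $\mathrm{err}$.

### 2.3 A Heterophilous Geometric Graph

Draw $x_1,\dots,x_n$ independently from $N(0,I_r)$. The graph $G_{n,r}$ joins $u$ and $v$ when $\langle x_u,x_v\rangle<0$. The embedding $p_u=x_u$, $\rho=-\mathbf 1$ has error zero. For $r=1$ the graph is complete bipartite.

In the *population model*, nodes are points of a probability space carrying a standard Gaussian vector $x\in\mathbb R^r$. An embedding is a relation vector together with any random vector $p$ on that space. The nodes $u,v$ are independent, and edges and errors are defined as above. We write $e_r(d,\nu)$ for the infimum of the error over all such embeddings with dimension $d$ and at most $\nu$ negative coordinates.

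## 3 Method

### 3.1 Components & Motivation

A dot product cannot be negative on all pairs, because $\langle p,p\rangle\ge0$. It can be negative on almost all pairs. The vectors $\zeta_a=\sqrt m\,(e_a-\mathbf 1/m)$, for $a\in[m]$, span a space of dimension $m-1$ and satisfy $\langle\zeta_a,\zeta_b\rangle=-1$ for $a\neq b$. They are the simplex vectors familiar from vector coloring (Karger et al., 1998). We use a random one of them in place of $\sqrt{-1}$.

### 3.2 Our Method: The Simplex Lift

> **Algorithm 1 (Simplex Lift)**
>
> **Input:** An embedding with $r_+$ positive and $r_-$ negative coordinates, and an integer $m\ge2$.
>
> **1st Stage (Split).** Absorb the magnitudes $|\rho_i|$, so that $f(u,v)=\langle a_u,a_v\rangle-\langle b_u,b_v\rangle$ with $a_u\in\mathbb R^{r_+}$ and $b_u\in\mathbb R^{r_-}$.
>
> **2nd Stage (Color).** Give each node an independent uniform color $\chi(u)\in[m]$.
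>
> **3rd Stage (Lift).** Return the positive embedding $p'_u=(a_u,\ b_u\otimes\zeta_{\chi(u)})$.

***Scalability:*** The algorithm handles each node separately and never reads the edges.

### 3.3 Theoretical Analysis

***Justification of the Lift:*** Our first result gives the guarantee of Algorithm 1. It also shows that no method reproduces a larger fraction of scores in the same dimension. All proofs are in App. A.

**Theorem 1.** *Let $m\ge2$.*

1. *Algorithm 1 returns an embedding of dimension $r_++(m-1)r_-$. Each pair of distinct nodes keeps its score with probability at least $1-1/m$. On every graph, the expected ranking error increases by at most $2/m$.*
2. *In the population model, if $p\in\mathbb R^d$ satisfies $\Pr\big(\langle p_u,p_v\rangle=-\langle x_u,x_v\rangle\big)>1-1/m$, then $d\ge mr$.*

***A Lower Bound for Ranking:*** Ranking asks for much less than reproducing scores. The map from $x$ to $p$ may be nonlinear, and the scores may span many orders of magnitude. One might hope to exploit this freedom and pay $r+1/\varepsilon$ in place of $r/\varepsilon$. Our main theorem rules this out.

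**Theorem 2.** *There are constants $c,C$ with the following property. Let $d\ge r$, $r\ge C(\nu+1)\log^3(ed/r)$ and $n\ge Cd^C$. With probability at least $0.99$, every embedding of $G_{n,r}$ with dimension $d$ and at most $\nu$ negative coordinates has*
$$\mathrm{err}\ \ge\ \frac{c\,r}{d\,\log^5(ed/r)}.$$

On the same graph, Algorithm 1 with $m=\lfloor d/r\rfloor+1$ has expected error at most $2r/d$.

The proof starts from the inequality $\mathbb E[\langle p_u,p_v\rangle\langle x_u,x_v\rangle]\ge0$. A few very large wrong scores can satisfy this inequality, as they do in the lift, so we must cancel them. If the error is well below $r/d$, the large part of a node's scores has an approximate description much shorter than $r$ bits. Subtracting from $x_u$ its mean given this description cancels the large part and barely moves $x_u$.

A second difficulty is that the remaining scores could concentrate on pairs with $\langle x_u,x_v\rangle\approx0$. We create a margin by rounding a multiple of this inner product to the nearest half-integer. The rounding error turns out to be almost orthogonal to every low-rank kernel.

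***The Dimension Law:*** Let $d^*(r,\varepsilon)$ be the least $d$ such that every graph with an error-free embedding of dimension $r$ has a positive embedding of dimension $d$ and error at most $\varepsilon$.

**Theorem 3.** *There are constants $c,\varepsilon_0>0$ such that, for all $r\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$\frac{c\,r}{\varepsilon\log^5(1/\varepsilon)}\ \le\ d^*(r,\varepsilon)\ \le\ \frac{2r}{\varepsilon}.$$
*Moreover $d^*(r,\varepsilon)\ge c/\varepsilon$, so $d^*(r,\varepsilon)=\Theta(1/\varepsilon)$ for each fixed $r$.*

### 3.4 Other Decoders

Node biases cost one positive and one negative coordinate, since
$$b_u+b_v=\tfrac12(b_u+1)(b_v+1)-\tfrac12(b_u-1)(b_v-1).$$
The score $-\|p_u-p_v\|^2$ is a dot product with biases. In hyperbolic space, $-\cosh\mathrm{dist}(u,v)$ is a bilinear form with one negative coordinate. Strictly increasing transformations of the score preserve the ranking error. Thm. 2 with $\nu=1$ therefore covers biased dot products, Euclidean distances and hyperbolic distances.

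## 4 Comparisons & Conclusions

***Comparisons:*** The graph $G_{n,r}$ has sign rank at most $r$. No lower bound that uses only the rank of the score matrix can exceed $r$ on it. The earlier dimension bounds that use positivity concern exact representation. To our knowledge, Thm. 2 is the first bound that grows with the product of $r$ and $1/\varepsilon$.

Block models with few classes do not exhibit this product. Suppose adjacency depends only on which of $k$ classes the nodes belong to, and the edge density is at most $1/2$. Split the classes into $k+O(1/\varepsilon)$ groups of size at most $\max(1,\varepsilon n/2)$. With a large enough diagonal, the adjacency matrix of the groups is a Gram matrix, and it misranks only the non-edges inside groups. Dimension $k+O(1/\varepsilon)$ therefore suffices.

***Training:*** A good positive embedding need not be found by a convex loss. In the population model with $r=1$, every integrable positive embedding has
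$$\mathbb Ef_--\mathbb Ef_+=\tfrac12\big\|\mathbb E[p\mid x>0]-\mathbb E[p\mid x<0]\big\|^2\ge0.$$
By Jensen's inequality, its margin loss $\mathbb E\max(0,\gamma-f_++f_-)$ is at least that of the zero embedding. This reconciles Thm. 1 with the collapse that Davison & Austern (2023) prove for cross-entropy training.

***Conclusion:*** In the worst case, fixing $\rho=\mathbf 1$ multiplies the required dimension by $\widetilde\Theta(1/\varepsilon)$. Our lower bound concerns edge ranking on dense graphs and makes no claim about downstream classification. We leave open (i) whether the logarithmic factor can be removed, and (ii) the correct bound when $\nu$ is a constant fraction of $r$.

# Supplementary Material

## A Proofs

### A.1 Tools

We use four known results.

**(T1)** (Batson et al., 2012.) Let $\mathcal V$ be a $D$-dimensional space of functions on a finite probability space. There are $L\le4D$ points $v_j$ and weights $\pi_j>0$ such that $\mathbb E\phi^2\le\sum_j\pi_j\phi(v_j)^2\le9\,\mathbb E\phi^2$ for all $\phi\in\mathcal V$.

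**(T2)** (Haussler, 1995.) Under any probability measure, a class of $[0,1]$-valued functions of pseudo-dimension at most $k$ has $L^1$ packing number at most $e(k+1)(2e/\eta)^k$ at scale $\eta$. Applying a fixed nondecreasing map to a $k$-dimensional vector space of functions gives pseudo-dimension at most $k$.

**(T3)** Over a class of sets of VC dimension $k\ge1$, the expected largest deviation between probabilities and frequencies in $m$ independent samples is $O(\sqrt{k/m})$. Suppose the sets have $N$ real parameters, and membership is a fixed Boolean function of the signs of $S$ polynomials of degree at most $\Delta$. Then $k=O(N\log(2S\Delta))$ (Goldberg & Jerrum, 1995).

**(T4)** (Motzkin & Straus, 1965.) In a graph with no clique of size $m+1$, two i.i.d. random vertices are adjacent with probability at most $1-1/m$. This extends to countable graphs by truncation.

For a kernel $\phi(u,v)$, let $\|\phi\|_q$ be its $L^q$ norm and $\|\phi\|_{S_4}$ the Schatten 4-norm of its integral operator. Thus
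$$\|\phi\|_{S_4}^4=\mathbb E_{u,u'}\big(\mathbb E_v\,\phi(u,v)\phi(u',v)\big)^2.$$
This norm dominates the operator norm and does not increase under composition with orthogonal projections. If $R$ has rank at most $D$, Hölder's inequality for singular values gives
$$|\mathbb E[R\phi]|\le D^{1/4}\|R\|_2\|\phi\|_{S_4}.\tag{1}$$

Suppose a population embedding has error less than $\varepsilon$. We may assume that $p$ takes finitely many values, each with positive probability, because strict comparisons persist under pointwise approximation. By independence, for every real $y$,
$$\Pr(f_+\le y)\,\Pr(f_-\ge y)<\varepsilon.\tag{2}$$

### A.2 Proof of Thm. 1 (The Simplex Lift)

**Upper Bound.** We have
$$\langle p'_u,p'_v\rangle=\langle a_u,a_v\rangle+\langle b_u,b_v\rangle\langle\zeta_{\chi(u)},\zeta_{\chi(v)}\rangle.$$
This equals $f(u,v)$ whenever the colors differ. A comparison involves two pairs, so its outcome changes with probability at most $2/m$.

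**Optimality.** Put $y=(p,x)\in\mathbb R^{d+r}$. The hypothesis says that $\Pr(y_u\perp y_v)>1-1/m$.

We decompose the law of $y$. For $j=0,1,\dots,d+r$ in turn, remove the remaining mass on each $j$-dimensional subspace that still has positive mass. After step $j$, no subspace of dimension at most $j$ has any mass left. Two subspaces selected in the same step therefore intersect in a null set, and only countably many are selected.

This writes the law as a countable mixture of laws $\mu_W$, where $\mu_W$ lives on the subspace $W$ and gives no mass to its proper subspaces. Each $W$ has dimension at least $r$, since its projection to the $x$ coordinates has positive Gaussian measure.

If $W$ and $W'$ are not orthogonal, then $\mu_W$-almost every $y$ has $y^\perp\cap W'\ne W'$. Independent samples from $\mu_W$ and $\mu_{W'}$ are then almost surely not orthogonal. Hence two independent components are orthogonal with probability greater than $1-1/m$. By (T4), some $m+1$ components are mutually orthogonal, so $d+r\ge(m+1)r$. ∎

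### A.3 Proof of Thm. 2 (Lower Bound for Ranking)

We prove the bound in the population model and then transfer it to finite graphs. Write
$$s(u,v)=\langle x_u,x_v\rangle/\sqrt r,\qquad\sigma=\operatorname{sign}s.$$
For $\ell\ge1$, define
$$\psi=\tfrac12-\{\sqrt\ell\,s\},\qquad g=\sqrt\ell\,s+\psi=\lfloor\sqrt\ell\,s\rfloor+\tfrac12.$$
Almost surely $\sigma g\ge1/2$, so $g$ has a margin. The next lemma controls the rounding error $\psi$.

**Lemma 1.** *Let $\Psi(u,u')=\mathbb E_v\,\psi(u,v)\psi(u',v)$. Outside a set of pairs of probability $O(e^{-cr})$,*
$$|\Psi(u,u')|\le e^{-\ell}\,|\langle x_u,x_{u'}\rangle|/r\le e^{-\ell}.$$
*Consequently $\|\psi\|_{S_4}^4\le e^{-2\ell}/r+O(e^{-cr})$.*

*Proof.* Except with probability $O(e^{-cr})$, we have $\|x_u\|^2,\|x_{u'}\|^2\ge r/2$ and $|\langle x_u,x_{u'}\rangle|\le r/4$. Fix such a pair. Then $Y=\sqrt\ell\,s(u,v)$ and $Y'=\sqrt\ell\,s(u',v)$ are jointly Gaussian. Their variances are at least $\ell/2$, and their covariance $\gamma=\ell\langle x_u,x_{u'}\rangle/r$ satisfies $|\gamma|\le\ell/4$.

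For centered jointly Gaussian $A,B$,
$$\mathbb E\sin A\sin B=e^{-(\operatorname{Var}A+\operatorname{Var}B)/2}\sinh\operatorname{Cov}(A,B).$$
Since $|\sinh y|\le|y|e^{|y|}$, for all $j,j'\ge1$ we get
$$|\mathbb E\sin(2\pi jY)\sin(2\pi j'Y')|\le4\pi^2jj'|\gamma|\,e^{-\pi^2\ell(j^2+j'^2)/2}.$$
The series $\frac12-\{y\}=\sum_{j\ge1}\sin(2\pi jy)/(\pi j)$ converges boundedly off the integers. Therefore
$$|\Psi|\le4|\gamma|\Big(\sum_{j\ge1}e^{-\pi^2\ell j^2/2}\Big)^2\le5|\gamma|e^{-\pi^2\ell}\le e^{-\ell}|\gamma|/\ell.$$
The last claim follows from $|\Psi|\le1$ and $\mathbb E\langle x_u,x_{u'}\rangle^2=r$. ∎

**Proposition 1.** *If $d\ge r\ge C(\nu+1)\log^3(ed/r)$, then $e_r(d,\nu)\ge cr/(d\log^5(ed/r))$.*

*Proof.* Set
$$\ell=C_0\log(ed/r),\qquad\alpha=\frac{c_1r}{d\,\ell^3},\qquad\varepsilon=\frac{c_2\,\alpha}{\ell^2}.$$
The constants $c_1,c_2\le1$ are fixed in Steps 4 and 7. The constant $C_0$ is chosen last and is large. With $C=C_0^3/c_1$, the hypothesis reads $\nu+1\le\alpha d$. In particular $r\ge\ell^3$.

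Call a quantity *negligible* if it is $O(e^{-c\ell})$ for all large $C_0$, with constants independent of $C_0$. Since $d/r\le e^{\ell/C_0}$, a negligible quantity stays negligible when multiplied by a fixed power of $\ell$, $d/r$ or $1/\alpha$.

Suppose that a finitely valued embedding has error less than $\varepsilon$. We derive a contradiction.

**Step 1: A threshold.** Let $y$ be the least value with $\Pr(f_+\le y)\ge\sqrt\varepsilon$. Choose $t<y$ above all scores smaller than $y$. Then $t-f$ never vanishes. Call a pair *correct* if $\sigma\cdot(t-f)>0$, and *wrong* otherwise. By (2), wrong pairs have probability at most $\sqrt\varepsilon$, both among edges and among non-edges.

Let $\theta_+$ and $\theta_-$ be $10^{-3}$-quantiles of $f_+-t$ and $t-f_-$. Both are positive. Put $\theta=\max(\theta_+,\theta_-)$. Call a wrong pair *gross* if $|t-f|\ge\theta$, and *mild* otherwise. Applying (2) at $t+\theta_+$ and at $t-\theta_-$ gives
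$$\Pr(\text{gross})\le1000\,\varepsilon,\qquad\Pr(\text{mild})\le\sqrt\varepsilon.\tag{3}$$

**Step 2: Scaling.** Let $\Phi$ be an antiderivative of $\min(1,e^y)-\alpha$. It is bounded below and tends to $+\infty$ in both directions. Minimize
$$\mathbb E\,\Phi\big(a_u+a_v+\log|t-f(u,v)|\big)$$
over real functions $a$ of $p$. This problem is finite-dimensional, and the terms with $p_u=p_v$ make it coercive. At a minimizer, put $\lambda=e^a$ and
$$K(u,v)=\lambda_u\lambda_v\,(t-f(u,v)),\qquad\bar K=\mathrm{clip}_1K.$$
The first-order conditions say that
$$\mathbb E_v|\bar K(u,v)|=\alpha\quad\text{for every }u.\tag{4}$$

Choose $\lambda_*$ with $\Pr(\lambda>\lambda_*)\le1/20\le\Pr(\lambda\ge\lambda_*)$. We claim that
$$|K(u,v)|\le2000\,\alpha\quad\text{on mild pairs with }\lambda_u,\lambda_v\le\lambda_*.\tag{5}$$
Let $\varrho$ be the cosine of the angle between $x_u$ and $x_{u'}$. Then $|\mathbb E_v\sigma(u,v)\sigma(u',v)|=\frac2\pi|\arcsin\varrho|\le|\varrho|$, and $\mathbb E\varrho^2=1/r$. So $\sigma$ has operator norm at most $r^{-1/4}$.

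Consequently, inside $\{\lambda\ge\lambda_*\}^2$, edges and non-edges each have mass at least $\frac12(\frac1{400}-r^{-1/4})\ge\frac1{1000}$. For one of these two kinds of pairs, those with $|t-f|<\theta$ have total mass at most $\frac1{2000}$, by the definition of $\theta$. Thus $|K|\ge\lambda_*^2\theta$ with probability at least $\frac1{2000}$. By (4), $\min(1,\lambda_*^2\theta)\le2000\alpha<1$, which proves (5).

**Step 3: Separating the large scores.** Let $\mathcal V$ be the span of the functions $1,\lambda,\lambda p_1,\dots,\lambda p_d$, where $p_i$ denotes the $i$-th coordinate of $p$. It has dimension at most $3d$ and contains every row $K(u,\cdot)$. Apply (T1) to obtain $L\le12d$ points $v_j$ with weights $\pi_j$. As $1\in\mathcal V$, we have $\sum_j\pi_j\le9$.

Let $\mathcal T:\mathbb R^L\to\mathcal V$ be the weighted least-squares fit at these points. It is linear, recovers each element of $\mathcal V$ from its values, and satisfies $\mathbb E(\mathcal Ty)^2\le\sum_j\pi_jy_j^2$. Define
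$$F_j(u)=K(u,v_j)-\bar K(u,v_j),\qquad M(u,\cdot)=\mathcal TF(u),\qquad R(u,\cdot)=\mathcal T\big(\bar K(u,v_j)\big)_{j\le L}.$$
By (4) and symmetry,
$$K=M+R,\qquad\operatorname{rank}R\le3d,\qquad\|R\|_2^2\le9\alpha,\qquad\mathbb E|\operatorname{supp}F(u)|\le12\alpha d.\tag{6}$$

Let $\mathcal F$ be the span of $F_1,\dots,F_L$, of $\lambda$, and of the functions $\lambda p_i$ with $\rho_i<0$. Its dimension is at most $13d$. Suppose all coordinates of a square-integrable $\mathbb R^r$-valued function $z'$ are orthogonal to $\mathcal F$. Every column of $M$ lies in $\mathcal F$, so
$$\mathbb E[R\langle z'_u,z'_v\rangle]=\mathbb E[K\langle z'_u,z'_v\rangle]=t\|\mathbb E\lambda z'\|^2-\sum_i\rho_i\|\mathbb E\lambda p_iz'\|^2\le0.\tag{7}$$
This is the inequality that we will contradict.

**Step 4: Short descriptions.** Let $q(u)$ list the values at $u$ of an orthonormal basis of $\mathcal F$, so that $\mathbb E\|q\|^2\le13d$. Put
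$$k=\lfloor240\alpha d\rfloor,\qquad\Theta=90\ell+1,\qquad\bar M=\mathrm{clip}_\Theta M.$$
Consider the nodes with $\lambda_u\le\lambda_*$, $|\operatorname{supp}F(u)|\le k$ and $\|q(u)\|^2\le260d$. By Markov's inequality they have probability at least $17/20$. We partition them into $e^{O(k\ell)}$ *cells* such that any $u,u'$ in one cell satisfy
$$\|q(u)-q(u')\|\le e^{-\ell}\sqrt d,\qquad\mathbb E_v\big(\bar M(u,v)-\bar M(u',v)\big)^2\le e^{-\ell}\Theta^2.\tag{8}$$
The partition is made in three rounds.

- Split by the support of $F(u)$. There are at most $(12ed/k)^k\le\alpha^{-k}\le e^{k\ell}$ supports.
- For a fixed support, $q(u)$ lies in a fixed subspace of dimension at most $k+\nu+1\le2k$, because it is a linear function of the values of the generators of $\mathcal F$. A volume bound gives the first condition in (8) with $e^{O(k\ell)}$ parts.
- For a fixed support, $M(u,\cdot)$ lies in a fixed space of dimension at most $k$. Then (T2) gives the second condition with $e^{O(k\ell)}$ parts.

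Discard every cell whose probability is less than $1/20$ divided by the number of cells. The union $U$ of the remaining cells has probability at least $4/5$. Since $k\ell\le240c_1r/\ell^2$, we can fix $c_1$ so that each remaining cell has probability at least $e^{-H}$, where
$$H=\frac{r}{1024\,\ell^2}.$$

Let $\mathcal E$ be the conditional expectation that averages over each remaining cell and acts as the identity outside $U$. On kernels it acts on the first variable. Put
$$\delta=\mathcal Ex,\qquad z=x-\delta.$$
Then $z$ vanishes outside $U$, and $\mathbb Ezz^\top\preceq I_r$. By Jensen's inequality, $\delta$ is subgaussian: $\mathbb Ee^{\langle a,\delta\rangle}\le e^{\|a\|^2/2}$ for all $a$.

If $u$ lies in the cell $Q\subseteq U$, then $e^{\langle a,\delta_u\rangle}\le\mathbb E[e^{\langle a,x\rangle}\mid Q]\le e^{H+\|a\|^2/2}$. Taking $a=\delta_u$ gives
$$\|\delta_u\|^2\le2H\quad\text{on }U.\tag{9}$$

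**Step 5: A test kernel with a margin.** Define
$$h(u,v)=\sqrt{\ell/r}\,\langle z_u,z_v\rangle+\mathbf 1_U(v)\,(\psi-\mathcal E\psi)(u,v).$$
It vanishes outside $U\times U$, and $\mathcal Eh=0$. On $U\times U$,
$$h-g=\sqrt{\ell/r}\,\big(\langle\delta_u,\delta_v\rangle-\langle\delta_u,x_v\rangle-\langle x_u,\delta_v\rangle\big)-\mathcal E\psi.\tag{10}$$

In each inner product, one factor satisfies (9) and the other is an independent subgaussian vector. So each of these three terms exceeds $1/16$ in absolute value on a subset of $U\times U$ of probability at most $2\exp(-r/(1024\ell H))=2e^{-\ell}$.

For the fourth term, we sum over the cells $Q\subseteq U$ and use Lemma 1:
$$\mathbb E[\mathbf 1_U(u)(\mathcal E\psi)^2]=\sum_Q\frac{\mathbb E[\mathbf 1_Q(u)\mathbf 1_Q(u')\Psi(u,u')]}{\Pr(Q)}\le e^{-\ell}+O(e^{H-cr}).$$
This is negligible, so the fourth term also exceeds $1/16$ in absolute value with negligible probability. Finally, $\Pr(|s|>\sqrt\ell)$ is negligible by Bernstein's inequality, as $\ell\le r$.

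Recall that $\frac12\le\sigma g\le\sqrt\ell|s|+\frac12$. Apart from an *exceptional* set of negligible probability, all pairs in $U\times U$ therefore satisfy
$$\tfrac14\le\sigma h\le2\ell.\tag{11}$$
The same tail bounds in (10), together with $\|s\|_4=O(1)$ and $|\mathcal E\psi|\le\frac12$, give $\|h\|_4=O(\sqrt\ell)$.

We now bound $\mathbb E[(R+\bar M)h]$ from both sides.

**Step 6: The upper bound.** Let $w$ be the coordinatewise projection of $z$ onto $\mathcal F$, and let $z'=z-w$. Then $\mathbb Ez'z'^\top\preceq I_r$. Using $\mathcal Ez=0$, $\mathbb Ezz^\top\preceq I_r$ and (8),
$$\mathbb E\|w\|^2=\sum_i\|\mathbb E(q_i-\mathcal Eq_i)z\|^2\le\mathbb E\|q-\mathcal Eq\|^2\le e^{-2\ell}d.$$
The kernel $\langle z_u,z_v\rangle-\langle z'_u,z'_v\rangle=\langle w_u,z_v\rangle+\langle z'_u,w_v\rangle$ thus has $L^2$ norm at most $2e^{-\ell}\sqrt d$. By (6) and (7),
$$\sqrt{\ell/r}\;\mathbb E[R\langle z_u,z_v\rangle]\le6e^{-\ell}\sqrt{\alpha\ell d/r}.$$
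By (1) and Lemma 1,
$$\big|\mathbb E[R\,\mathbf 1_U(v)(\psi-\mathcal E\psi)]\big|\le3\sqrt\alpha\,\Big(\frac{3d}r\big(e^{-2\ell}+O(re^{-cr})\big)\Big)^{1/4}.$$
By $\mathcal Eh=0$ and (8),
$$|\mathbb E[\bar Mh]|=|\mathbb E[(\bar M-\mathcal E\bar M)h]|\le e^{-\ell/2}\Theta\|h\|_2.$$
All three bounds are negligible. For large $C_0$ we obtain
$$\mathbb E[(R+\bar M)h]\le\alpha/100.\tag{12}$$

**Step 7: The lower bound.** We have $\sigma\bar M\ge\min(\sigma M,\Theta)$ and $(|R|-90\ell)_+\le R^2/(360\ell)$. Hence, pointwise,
$$\sigma(R+\bar M)\ge\min(\sigma K,\ \Theta-|R|)\ge\min(\sigma K,1)-\frac{R^2}{360\,\ell}.$$
We combine this with (11) on correct pairs, and with (11) and (5) on mild pairs. On gross pairs we use $|R+\bar M|\le|R|+\Theta$ and $|h|\le2\ell$. Every non-exceptional pair in $U\times U$ then satisfies
$$(R+\bar M)h\ \ge\ \frac{|\bar K|}4-\frac{R^2}{180}-O(\ell\alpha)\,\mathbf 1_{\rm mild}-O(\ell|R|+\ell^2)\,\mathbf 1_{\rm gross}.$$

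The exceptional pairs contribute at most $\|R+\bar M\|_2\|h\|_4\Pr(\text{exceptional})^{1/4}$ in absolute value, which is negligible. By (4),
$$\mathbb E[\mathbf 1_{U\times U}|\bar K|]\ge\alpha\,(1-2\Pr(U^c))\ge3\alpha/5.$$
Integrating, and using (3), (6) and Cauchy–Schwarz,
$$\mathbb E[(R+\bar M)h]\ge\frac{3\alpha}{20}-\frac\alpha{20}-O\big(\ell\alpha\sqrt\varepsilon+\ell\sqrt{\alpha\varepsilon}+\ell^2\varepsilon\big)-\text{negligible}.$$
The $O(\cdot)$ term is $O(\sqrt{c_2}\,\alpha)$. Fix $c_2$ so that it is at most $\alpha/20$. For large $C_0$ the right side exceeds $\alpha/100$, contradicting (12). ∎

An embedding of a finite graph may be fitted to the sample, so Proposition 1 does not apply to it directly. The next lemma converts such an embedding into one that extends to new nodes. It adapts the blockwise best-response argument of Goldreich et al. (1998).

**Lemma 2.** *Let $r\le d$, $0<\eta\le1/2$ and $n\ge(d/\eta)^C$. With probability at least $0.99$, every embedding of $G_{n,r}$ with dimension $d$ and at most $\nu$ negative coordinates has error at least $e_r(d,\nu)-O(\eta)$.*

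*Proof.* Define the *loss* of four nodes as the indicator of the event
$$\langle x_1,x_2\rangle<0<\langle x_3,x_4\rangle\quad\text{and}\quad f(1,2)\le f(3,4).$$
In the population model its mean is $\mathrm{err}/4$. On $G_{n,r}$, its mean $\widehat{\mathcal L}$ over four independent uniform nodes is at most $\mathrm{err}/4+1/n$.

**Tests and Rules.** Fix three of the four nodes. As a function of the remaining node $(x,p)$, the loss has the form $\mathbf 1[\langle a,x\rangle>0,\ \phi(p)\le0]$, where $\phi$ is affine and $a$ may be zero. Call $(a,\phi)$ a *test*.

The sets of tests failed by the various $(x,p)$ form a class of VC dimension $O(d)$. By (T3), every distribution on tests is approximated within $\eta$, uniformly in $(x,p)$, by a list of $m=O(d/\eta^2)$ tests $(a_j,\phi_j)$.

A list defines a *rule* $x\mapsto p$ as follows. For each $B\subseteq[m]$ whose $\phi_j$ have independent linear parts, including $B=\emptyset$, let $p_B$ be the least-norm solution of $\phi_j(p)=1$ for $j\in B$. The rule returns the first $p_B$ that fails the fewest tests.

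Multiplying all $\phi_j$ by a large constant does not change the tests. After doing so, every feasible system $\{\phi_j>0:j\in J\}$ remains feasible as $\{\phi_j\ge1:j\in J\}$. The least-norm solution of the latter lies in the span of its active normals, so it is some $p_B$. The rule then minimizes the number of failed tests over all $p\in\mathbb R^d$.

**Replacing the Embedding by Rules.** Give each node an independent uniform color in $[T]$, where $T=\lceil1/\eta\rceil$. With probability at least $0.999$, each color has at most $2n/T$ nodes.

Take any embedding and process the colors in order. For each color, consider the random test given by a uniform position among the four and three uniform nodes of the current embedding. Approximate its law by a list, and re-embed the nodes of that color by the resulting rule.

The mean test loss of each moved node increases by at most $2\eta$. The quantity $\widehat{\mathcal L}$ is 4-linear in the empirical law of $(x,p)$, which changes by $O(1/T)$ in total variation. Its first-order increase is thus $O(\eta/T)$, and the remaining terms are $O(1/T^2)$. After all $T$ steps, $\widehat{\mathcal L}$ has increased by $O(\eta)$.

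**Generalization.** The final embedding is specified by $\rho$ and $T$ lists, which have $O(d^2/\eta^3)$ real parameters in total. Each $p_B$ is a rational function of these parameters of degree $O(d)$, and $|B|\le d$. The loss of four colored points is therefore determined by the signs of $(2mT)^{O(d)}$ polynomials of degree $O(d)$. By (T3), these losses form a class of VC dimension $(d/\eta)^{O(1)}$.

Up to $O(1/n)$, the mean $\widehat{\mathcal L}$ is an average of means over $\lfloor n/4\rfloor$ disjoint quadruples (Hoeffding, 1963). So (T3) and Markov's inequality show that, with probability at least $0.999$, it is within $\eta$ of the population mean for all parameter values at once. The same rules and the same $\rho$ then give a population embedding of error at most $\mathrm{err}+O(\eta)$. ∎

To prove Thm. 2, combine Proposition 1 with Lemma 2, taking $\eta$ to be a small constant multiple of $r/(d\log^5(ed/r))$. Then $1/\eta=O(d^2)$, so $n\ge Cd^C$ suffices. ∎

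### A.4 Proof of Thm. 3 (The Dimension Law)

Thm. 2 requires $r$ to exceed a power of $\log(d/r)$. Complete bipartite graphs cover the remaining range.

**Lemma 3.** *For every $d\ge1$, we have $e_1(d,0)\ge1/(32000(d+1))$.*

*Proof.* Suppose a finitely valued positive embedding has error less than $\varepsilon=1/(32000(d+1))$. Let $t_+$ be a $0.01$-quantile of $f_+$, and $t_-$ a $0.99$-quantile of $f_-$. By (2), we have $\theta:=t_+-t_->0$, $\Pr(f_-\ge t_+)\le100\varepsilon$ and $\Pr(f_+\le t_-)\le100\varepsilon$.

Let $X$ and $Y$ be independent, with the laws of $p$ given $x>0$ and given $x<0$. Put $Z=X-Y$, and let primes denote an independent copy. Then
$$\langle Z,Z'\rangle=\langle X,X'\rangle+\langle Y,Y'\rangle-\langle X,Y'\rangle-\langle X',Y\rangle.$$
The law of $f_-$ is the equal mixture of the laws of the first two inner products. Each of the last two has the law of $f_+$. Hence
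$$\Pr(\langle Z,Z'\rangle>-2\theta)\le0.04,\qquad\Pr(\langle Z,Z'\rangle\ge2\theta)\le400\varepsilon.$$

Call a value $z$ of $Z$ *good* if $\Pr(\langle z,Z\rangle>-2\theta)\le0.2$ and $\Pr(\langle z,Z\rangle\ge2\theta)\le8000\varepsilon$. By Markov's inequality, $Z$ is good with probability at least $3/4$.

Let $w$ be the least-norm point in the convex hull of the good values. Then $\langle w,z\rangle\ge0$ for every good $z$. By Carathéodory's theorem, $w$ is a convex combination of at most $d+1$ good values $z_j$.

Let $A$ be the event that $Z$ is good and $\langle z_j,Z\rangle<2\theta$ for all $j$. It has probability at least $3/4-8000(d+1)\varepsilon=1/2$. For each $j$,
$$\mathbb E[\mathbf 1_A\langle z_j,Z\rangle]\le2\theta\,(0.2-0.3)<0.$$
So $\mathbb E[\mathbf 1_A\langle w,Z\rangle]<0$, a contradiction. ∎

**Upper Bound.** Apply Thm. 1 with $m=\lceil2/\varepsilon\rceil$. Some coloring has error at most $\varepsilon$, and the dimension is at most $(m-1)r\le2r/\varepsilon$.

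**Lower Bound.** Lemmas 2 and 3, applied to $G_{n,1}$ with large $n$, give $d^*\ge c/\varepsilon$. Put $\Lambda=\log(2e/\varepsilon)$, and let $C$ be the constant of Thm. 2. If $r<C\Lambda^3$, then $c/\varepsilon$ is already at least a constant multiple of $r/(\varepsilon\Lambda^5)$.

Otherwise put $d=\max(d^*,r)$. By the upper bound, $\log(ed/r)\le\Lambda$, so Thm. 2 applies with $\nu=0$ and gives
$$\varepsilon\ge\frac{cr}{d\log^5(ed/r)}.$$
For $\varepsilon<c$ this excludes $d=r$. Hence $d^*=d\ge cr/(\varepsilon\Lambda^5)$. ∎

## B Further Related Work

**Signed Embeddings for Heterophily.** Okuno & Shimodaira (2018) study the inability of inner products to approximate similarities that are not positive definite. Thm. 1 is consistent with such limitations, since its errors are rare but large. Peysakhovich et al. (2021) and Chanpuriya et al. (2021) use differences of Gram matrices to model heterophily, and Choi et al. (2026) use pseudo-Riemannian manifolds. Davison & Austern (2023) describe the limits of trained embeddings under both positive and signed scores. Our results quantify the dimension that signed scores save.

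**Dimension Lower Bounds.** Fiduccia et al. (1998), Bhattacharjee & Dasgupta (2019) and Lee et al. (2024) study exact representations of graphs. Among results that allow errors, Arvanitakis et al. (2026) show that triplet accuracy can collapse when the dimension is a small fraction of the true one. Bindua et al. (2026) bound approximate sign rank, and Jayaram et al. (2026) bound embedding dimension through approximate rank. Thm. 2 treats dimensions far above the true one, where rank is plentiful and the signs of $\rho$ are the obstruction.

**Proof Techniques.** Step 2 is a clipped form of the matrix scaling of Sinkhorn (1964). The principle that a description of $o(r)$ bits says little about inner products in $\mathbb R^r$ is familiar from lower bounds for Gap-Hamming-Distance (Chakrabarti & Regev, 2012). Lemma 3 is a robust form of the classical fact that $\mathbb R^d$ contains at most $d+1$ pairwise obtuse vectors.
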